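# The Memory Cost of Minimizing Unsmoothed Spectral Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LSVRG algorithm minimizes a spectral risk of $n$ smooth convex losses on $\mathbb R^d$ at the gradient cost of empirical risk minimization, storing $O(n+d)$ numbers. Its guarantee assumes that the risk is heavily smoothed. We prove that no algorithm has the same guarantee without smoothing. For every non-uniform spectrum and every sufficiently large condition number $\kappa\le n$, a randomized algorithm with $n^2$ bits of memory needs $\Omega(n\kappa^{1/5})$ queries in dimension $\Theta(n\kappa^{3/5})$, even if it chooses its examples adaptively. For the exponential spectral risk, we show that $\widetilde\Theta(nd)$ bits are necessary in the worst case, and sufficient, to recover the LSVRG rate up to logarithms.

## 1 Introduction

Variance reduction makes it cheap to minimize the regularized average of $n$ smooth convex losses $\ell_1,\dots,\ell_n$. SVRG (Johnson and Zhang, 2013) shrinks the distance to the solution by a constant factor with $O(n+\kappa)$ gradient evaluations, where $\kappa$ is the condition number, and it keeps only a few vectors in memory.

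A *spectral risk* replaces the average by $\sum_i\sigma_i\ell_{(i)}(w)$. Here $\ell_{(1)}\le\dots\le\ell_{(n)}$ are the sorted losses, and the weights $0\le\sigma_1\le\dots\le\sigma_n$ sum to one. Examples include the superquantile, the extremile and the exponential spectral risk measure (ESRM). Mehta et al. (2022) study the objective

$$
F(w)=h_\nu(\ell(w))+\frac\mu2\|w\|^2,\qquad h_\nu(l)=\max_{\lambda\in\mathcal P(\sigma)}\Big\{\lambda^\top l-\frac\nu2\|\lambda-\mathbf 1/n\|^2\Big\},\tag{1}
$$

where $\mathcal P(\sigma)$ is the convex hull of the permutations of $\sigma$. Taking $\nu=0$ gives the spectral risk itself.

For bounded $n\sigma_n$ and $G$-Lipschitz losses, their algorithm LSVRG matches the rate of SVRG with $O(n+d)$ stored numbers, provided that $\nu\ge4nG^2/\mu$. This much smoothing changes the objective substantially. Their experiments suggest that it can often be omitted.

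We ask whether a better analysis, or a different algorithm, can remove the smoothing while keeping the query count and the storage. This is impossible for every spectrum except the uniform one. Sec. 2 defines the model. Sec. 3 gives the lower bound, along with an algorithm showing that for ESRM the obstacle to few queries is memory alone. Sec. 4 discusses the limits of the results.

**Related work.** Prospect (Mehta et al., 2023) and Drago (Mehta et al., 2024) converge linearly for all $\nu>0$, but their bounds match LSVRG's when $\nu\gtrsim nG^2/\mu$ and degrade below that level. SOREL (Ge and Jiang, 2024) handles $\nu=0$ at a sublinear rate, as do the methods of Levy et al. (2020) and Carmon and Hausler (2022) for the superquantile. Lower bounds for smooth losses are known for the average (Woodworth and Srebro, 2016) and the maximum (Carmon et al., 2021). They do not exceed the LSVRG rate for the corresponding spectrum.

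Our memory model comes from Woodworth and Srebro (2019). Marsden et al. (2022) proved the first memory–query tradeoff in it, later strengthened by Blanchard et al. (2023), Chen and Peng (2023), and Menart et al. (2026). Sharan et al. (2019) treat regression from a stream.

We borrow from Marsden et al. the plan of forcing an algorithm to reread a random matrix as it discovers hidden vectors. Like Chen and Peng, we charge for each vector separately. Those constructions use a non-smooth maximum to conceal the vectors outside a thin neighborhood of the null space, and Marsden et al. note that standard smoothing does not readily apply. Our losses are smooth and their average is easy to minimize, so we need a different mechanism.

The construction uses the chain of Nesterov (2004), with random directions and dead zones as in Woodworth and Srebro (2016). Chains written as convex conjugates also appear in Rudomanov et al. (2026). We hide the matrix by a Gaussian form of secret sharing (Shamir, 1979), and treat adaptive reads as asymmetric communication (Miltersen et al., 1998). The information inequality we prove for that purpose is related in spirit to those of Chakrabarti and Regev (2012) and Hadar et al. (2019).

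## 2 Spectral Risks under a Memory Constraint

**Notation.** Fix $n\ge2$, $d$, $\sigma$, constants $G,L,\mu>0$, and $\nu\ge0$. An *instance* consists of $n$ convex, $G$-Lipschitz, $L$-smooth losses on $\mathbb R^d$. We also require $|\ell_i(0)|\le G^2/\mu$, only so that loss values can be stored. Let $w^*$ minimize (1), and put

$$
\kappa=L/\mu,\qquad \kappa_\sigma=n\sigma_n\kappa+1,\qquad \gamma=G^2/(\mu\nu)\in(0,\infty].
$$

Norms are Euclidean or operator norms, logarithms are natural, and $\mathsf I$ denotes mutual information.

**Algorithms.** An *$M$-bit algorithm* holds a state in $\{0,1\}^M$. At each step it chooses a query $(i,w)\in[n]\times\mathbb R^d$ from its state, receives the exact pair $(\ell_i(w),\nabla\ell_i(w))$, and computes a new state. After a fixed number of steps it maps its state to an output $\hat w$.

These maps are arbitrary measurable functions. They may use the problem parameters, the step counter and an unlimited random seed at no cost. The algorithm is *oblivious* if the index $i$ depends only on the seed and the counter. Uniform sampling, reshuffling and full passes are oblivious, whereas sampling by current loss values is not.

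**The task.** An algorithm *contracts at radius $R$* if, on every instance with $\|w^*\|\le R$,

$$
\mathbb P\big(\|\hat w-w^*\|\le R/30\big)\ge1/2.
$$

The algorithm knows $R$, so $O(d)$ bits suffice to describe a valid answer. In exact arithmetic, LSVRG achieves this with $O(n+\kappa_\sigma)$ queries when $\gamma\le1/(4n)$.

## 3 Lower and Upper Bounds

**The tradeoff.** In the main result, $T$ is proportional to the number of passes over the data.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\sigma_1<\sigma_n$, $d\ge2n$ and $0<R\le R_0:=c(\sigma_n-\sigma_1)G/(\mu d^3)$. Suppose that an even integer $T\ge2$ satisfies*

$$
T^3\log n\le cn,\qquad T^3M\le cnd,\qquad T^2d\le c\kappa n,\qquad T^5d\le c\gamma n,\tag{2}
$$

*and*

$$
T^3n\le cd.\tag{3}
$$

*Then every $M$-bit algorithm that contracts at radius $R$ makes more than $cnT$ queries. For oblivious algorithms, (3) is not needed.*

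The spectrum enters only through $R_0$. For a fixed non-uniform superquantile, extremile or ESRM, $R_0$ is an inverse polynomial multiple of $G/\mu$.

**Corollary 2.** *Let $\sigma$ be non-uniform, and consider algorithms that contract at radius $R_0$.*

1. *Suppose that $P=\min\{\kappa^{1/5},\gamma^{1/8},(n/\log n)^{1/3}\}$ exceeds a large absolute constant. In some dimension $d=\Theta(nP^3)$, an algorithm with $n^2$ bits needs $\Omega(nP)$ queries.*
2. *Let $\nu=0$ and $d=2n$, and let $\kappa\le(n/\log n)^{2/3}$ exceed a large absolute constant. An oblivious algorithm with $n^2/\kappa^{3/2}$ bits needs $\Omega(n\sqrt\kappa)$ queries.*
3. *Let $\nu=0$, $\kappa=n$ and $d=\lceil n^{1+a}\rceil$ for fixed $a\in(0,1)$. An algorithm making $n\operatorname{polylog}n$ queries needs $nd/\operatorname{polylog}n$ bits.*

*Proof.* For part 1, take $T$ to be a small constant multiple of $P$ and $d=\lceil nT^3/c\rceil$. For part 2, take $T$ to be a small constant multiple of $\sqrt\kappa$. For part 3, take a polylogarithmic $T$ with $cnT$ above the query budget. For large $n$, all conditions other than $T^3M\le cnd$ hold, so that one must fail. ∎

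For example, let $\kappa=n$ and $n\sigma_n=O(1)$, so that LSVRG uses $O(n)$ queries on the smoothed problem. Without smoothing, $\Omega(n^{6/5})$ queries are needed even with $n^2=\Theta(d^{5/4})$ bits. Part 1 also limits partial improvements. With near-linear memory, the condition $\nu\ge4nG^2/\mu$ cannot be relaxed to $\nu\ge n^{-\delta}G^2/\mu$ for any fixed $\delta>0$. In part 2, the lower bound equals the cost of accelerated full-batch descent on the average loss.

**Guessing a matrix–vector product.** The main difficulty is adaptivity. An algorithm that knows a vector $e$ can use it to decide which rows of a matrix to read. The next result limits the value of those choices.

**Proposition 3.** *Let $C\in\mathbb R^{m\times p}$ be standard Gaussian, and let $e$ be an independent uniform unit vector in $\mathbb R^p$. Suppose that $C$ and $e$ are conditionally independent given $\Pi$, and that*

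$$
J:=\mathsf I(C;\Pi)+m\,\mathsf I(e;\Pi)<\infty.
$$

*Let $\xi_1,\dots,\xi_q$ be functions of $(\Pi,e)$ with values in the unit ball of $\mathbb R^m$. For $a>2\sqrt{\log q}$,*

$$
\mathbb P\Big(\max_l\langle\xi_l,Ce\rangle>a\Big)\le\frac{2(J/p+1)}{a^2/4-\log q}.
$$

*Proof sketch of Thm. 1.* Up to scaling, the losses come in pairs $f(w)\pm(Aw)_i$. Their average is $f$, but any non-uniform spectrum also penalizes $Aw$. This penalty approximately enforces $y=Cx/\sqrt p$ between two blocks of $w$. Each row of $A$ masks $C$ with stronger noise, which cannot be cancelled using a small constant fraction of the rows.

The function $f$ hides directions $e_1,\dots,e_T$, and it discloses $e_{t+1}$ only after the algorithm finds a vector correlated with $Ce_t$. When $e_t$ first appears, it is fresh relative to the memory. By Prop. 3, finding such a vector usually takes $\Omega(n)$ further queries. The minimizer has a large component along every $e_t$, so this cost is paid $\Omega(T)$ times. The full proof is in Appxs. A–C.

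**An algorithm that stores the Jacobian.** Suppose now that $\sigma_1>0$, and let $\omega=\sigma_n/\sigma_1$. For ESRM with parameter $\rho$, we have $\omega\le e^\rho$. Put $\phi_i=n\sigma_n\ell_i$ and $\beta=1/(3\mu\kappa_\sigma)$. Starting from $\bar w=0$, repeat the following epoch.

1. Query every loss at $\bar w$ and store the affine model $\bar\ell(w)=\ell(\bar w)+\nabla\ell(\bar w)(w-\bar w)$. Define
$$\psi(w)=h_\nu(\bar\ell(w))-\sigma_n\mathbf 1^\top\bar\ell(w)+\tfrac\mu2\|w\|^2$$
for $\|w\|\le G/\mu$, and $\psi=\infty$ elsewhere. Set $w=\bar w$ and $g_i=\nabla\phi_i(\bar w)$.
2. Repeat $N$ times: draw $i$ uniformly, query $g=\nabla\phi_i(w)$, set $w\leftarrow\operatorname{prox}_{\beta\psi}\big(w-\beta(g-g_i+\frac1n\sum_jg_j)\big)$, and set $g_i\leftarrow g$.
3. Set $\bar w\leftarrow w$.

The outer step combines linearization of the losses (Nesterov, 2004) with a Bregman proximal step (Bauschke et al., 2017; Lu et al., 2018). The inner loop is SAGA (Defazio et al., 2014). Evaluating the proximal map requires no queries.

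**Theorem 4.** *Let $\sigma_1>0$, $\nu\ge0$ and $0<2\varepsilon\le R\le G/\mu$. With suitable $N$ and rounding, this oblivious algorithm achieves $\mathbb E\|\hat w-w^*\|^2\le\varepsilon^2$ on every instance with $\|w^*\|\le R$. It uses*

$$
O\Big(\omega(n+\kappa_\sigma)\log(n\omega\kappa_\sigma)\log\frac{\kappa_\sigma R}{\varepsilon}\Big)\ \text{queries and}\ \ O\Big(nd\log\frac{nd\,\omega\kappa_\sigma G}{\mu\varepsilon}\Big)\ \text{bits}.
$$

*Proof sketch.* The linearization errors are nonnegative, and every dual weight lies in $[\sigma_1,\sigma_n]$. The error in $F$ is therefore within a factor $\omega$ of a single Bregman divergence. Each exact outer step contracts a regularized version of that divergence by $1-1/\omega$. See Appx. D.

Together with Cor. 2(3), this determines, up to logarithms, the memory that unsmoothed ESRM needs for polylogarithmically many passes in that regime. It is $\widetilde\Theta(nd)$ bits.

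## 4 Discussion

For a non-uniform spectrum, no algorithm combines the unsmoothed objective, the query count of SVRG, and near-linear memory. LSVRG gives up the first of these, and Thm. 4 gives up the third.

We do not claim that the exponents $1/5$ and $1/8$ are sharp. The lower bound concerns $d\ge2n$ and small radii, and it says nothing about $\nu$ between $G^2/\mu$ and $nG^2/\mu$. Thm. 4 does not count the arithmetic in its proximal steps. It also gives no comparable guarantee for the superquantile or the extremile, where $\omega$ is not bounded.

## References

- K. Ball. An elementary introduction to modern convex geometry. *Flavors of Geometry*, 1997.
- H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. *Math. Oper. Res.*, 2017.
- M. Blanchard, J. Zhang, P. Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization. arXiv:2302.04963, 2023.
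- Y. Carmon, D. Hausler. Distributionally robust optimization via ball oracle acceleration. arXiv:2203.13225, 2022.
- Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball. arXiv:2105.01778, 2021.
- A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.
- X. Chen, B. Peng. Memory-query tradeoffs for randomized convex optimization. *FOCS*, 2023.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- A. Defazio, F. Bach, S. Lacoste-Julien. SAGA. *NeurIPS*, 2014.
- Y. Ge, R. Jiang. SOREL: A stochastic algorithm for spectral risks minimization. arXiv:2407.14618, 2024.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. arXiv:1901.09100, 2019.
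- T. Hofmann, A. Lucchi, S. Lacoste-Julien, B. McWilliams. Variance reduced stochastic gradient descent with neighbors. *NeurIPS*, 2015.
- R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- D. Levy, Y. Carmon, J. Duchi, A. Sidford. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020.
- H. Lu, R. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 2018.
- A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. arXiv:2203.15260, 2022.
- R. Mehta, V. Roulet, K. Pillutla, L. Liu, Z. Harchaoui. Stochastic optimization for spectral risk measures. arXiv:2212.05149, 2022.
- R. Mehta, V. Roulet, K. Pillutla, Z. Harchaoui. Distributionally robust optimization with bias and variance reduction. arXiv:2310.13863, 2023.
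- R. Mehta, J. Diakonikolas, Z. Harchaoui. Drago. arXiv:2403.10763, 2024.
- M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization. arXiv:2607.24827, 2026.
- P. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *JCSS*, 1998.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- M. Rudomanov, I. Fomin, A. Gasnikov, F. Stonyakin. Descending Everest, Part I. arXiv:2610.21461, 2026.
- A. Shamir. How to share a secret. *Commun. ACM*, 1979.
- V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- B. Woodworth, N. Srebro. Open problem: The oracle complexity of convex optimization with limited memory. *COLT*, 2019.

# Appendix

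Appx. A proves Prop. 3. Appx. B constructs the hard instance, and Appx. C proves Thm. 1. Appx. D proves Thm. 4. We use four standard facts.

- **(F1)** If $X$ is an $a\times b$ standard Gaussian matrix with $a\ge b$, then each of the events $\|X\|>\sqrt a+\sqrt b+t$ and $s_{\min}(X)<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(F2)** If $u$ is uniform on the unit sphere of an $a$-dimensional subspace, then $\mathbb P(\langle u,v\rangle>t\|v\|)\le e^{-at^2/2}$ for fixed $v$ and $t>0$ (Ball, 1997).
- **(F3)** If $X$ is square-integrable and $W$ is an independent standard Gaussian vector, then $\mathsf I(X;X+W)=\frac12\int_0^1\operatorname{mmse}(X\mid\sqrt sX+W)\,ds$. Here $\operatorname{mmse}(X\mid Y)=\mathbb E\|X-\mathbb E[X\mid Y]\|^2$ (Guo et al., 2005).
- **(F4)** The Donsker–Varadhan inequality: $\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g$.

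## A Proof of the Guessing Bound

We first bound the posterior mean of $Ce$. We then convert this into an information bound, which allows for many guesses.

**Lemma 5.** *In the setting of Prop. 3, $\ \mathbb E\big\|\mathbb E[C\mid\Pi]\,e\big\|^2\le2J/p$.*

*Proof.* Let $\bar C=\mathbb E[C\mid\Pi]$ and $\Gamma=\frac1m\mathbb E[(C-\bar C)^\top(C-\bar C)\mid\Pi]$. Conditional independence gives

$$
\mathbb E\big[\|Ce\|^2\mid\Pi,e\big]=\|\bar Ce\|^2+m\,e^\top\Gamma e.
$$

Since $\mathbb E\|Ce\|^2=m$,

$$
\mathbb E\|\bar Ce\|^2=m\,\mathbb E\big[e^\top(\mathrm{Id}-\Gamma)e\big].\tag{4}
$$

The matrix $\Gamma$ is the average conditional covariance of the rows of $C$. Subadditivity of entropy over rows, the Gaussian maximum-entropy bound and concavity of $\log\det$ give

$$
\mathsf I(C;\Pi)\ge-\frac m2\,\mathbb E\log\det\Gamma.\tag{5}
$$

In particular, $\Gamma\succ0$ almost surely.

Write a standard Gaussian vector in $\mathbb R^p$ as $g=\|g\|u$, with $u$ uniform on the sphere and independent of $\|g\|$. For fixed $\Gamma\succ0$, Jensen's inequality in $\|g\|^2$ gives

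$$
\mathbb E\exp\Big(\frac p2u^\top(\mathrm{Id}-\Gamma)u\Big)\le\mathbb E\exp\Big(\frac12g^\top(\mathrm{Id}-\Gamma)g\Big)=(\det\Gamma)^{-1/2}.
$$

Apply (F4) to the law of $e$ given $\Pi$, and average over $\Pi$:

$$
\frac p2\,\mathbb E\big[e^\top(\mathrm{Id}-\Gamma)e\big]\le\mathsf I(e;\Pi)-\frac12\mathbb E\log\det\Gamma.
$$

By (5), the right side is at most $J/m$. Substituting in (4) finishes the proof. ∎

*Proof of Prop. 3.* Let $W$ be a standard Gaussian $m\times p$ matrix independent of $(C,e,\Pi)$. For $s\in[0,1]$, define

$$
C_s=\sqrt s\,C+W,\qquad \widetilde C_s=\frac{C-\sqrt s\,W}{\sqrt{1+s}},\qquad\text{so that}\qquad C=\frac{\sqrt s}{1+s}C_s+\frac{\widetilde C_s}{\sqrt{1+s}}.
$$

The matrix $\widetilde C_s$ is standard Gaussian and independent of $(C_s,e)$.

Put $\Pi_s=(\Pi,C_s)$. Given $\Pi$, the vector $e$ is independent of $(C,W)$. Hence $e$ and $\widetilde C_s$ are conditionally independent given $\Pi_s$, and $\mathsf I(e;\Pi_s)=\mathsf I(e;\Pi)$. Also,

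$$
\mathsf I(\widetilde C_s;\Pi_s)=\mathsf I(\widetilde C_s;\Pi\mid C_s)\le\mathsf I(C,W;\Pi)=\mathsf I(C;\Pi).
$$

Lem. 5 applied to $(\widetilde C_s,e,\Pi_s)$ therefore yields

$$
\operatorname{mmse}(Ce\mid e,\Pi,C_se)\ge\operatorname{mmse}(Ce\mid e,\Pi_s)\ge\frac{m-2J/p}{1+s}.
$$

Let $Z=Ce+We$. The noise $We$ is standard Gaussian and independent of $(C,e,\Pi)$. Using (F3) conditionally on $(e,\Pi)$, we get $\mathsf I(Ce;Z\mid e,\Pi)\ge(m/2-J/p)\log2$. The chain rule gives

$$
\mathsf I(e,\Pi;Z)+\mathsf I(Ce;Z\mid e,\Pi)=\mathsf I(Ce;Z)=\frac m2\log2.
$$

Thus $\mathsf I(e,\Pi;Z)\le J/p$.

Let $B$ be the event $\max_l\langle\xi_l,Z\rangle>a$. By symmetry of $We$, its probability is at least half the probability in the proposition. If $Z\sim\mathcal N(0,2\,\mathrm{Id})$ were independent of $(e,\Pi)$, then $B$ would have probability at most $q\exp(-a^2/4)$. Data processing for the indicator of $B$ gives

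$$
\mathbb P(B)\,(a^2/4-\log q)\le\mathsf I(e,\Pi;Z)+\log2\le J/p+1.\qquad∎
$$

## B The Hard Instance

### B.1 Parameters and Construction

Set $k=\lfloor n/2\rfloor$, $m=\lfloor k/400\rfloor$ and $p=d-k\ge3d/4$. Define

$$
r=20\sqrt{\frac{Tp}{m}},\quad \theta=\frac1{4rT},\quad \kappa_0=20r^2T,\quad \Lambda=p\theta^2=\frac m{6400\,T^3},\quad \eta^2=\frac{\Lambda}{10^4m}.
$$

The scale of the instance is set by $\tau=R/\sqrt{\kappa_0}$, $L_0=\mu\kappa_0$ and $\Delta=2L_0\tau/(G\eta)$.

For small $c$, the first condition in (2) makes $n$ large, so $m\ge n/1000$. Then $\kappa_0=\Theta(T^2d/n)$, $\eta^2=\Theta(T^{-3})$ and $\Lambda=\Theta(n/T^3)$. Decreasing $c$ if necessary, (2) implies

$$
\Lambda\ge10^5\log n,\qquad M+2n\le10^{-4}\Lambda p,\qquad \kappa_0\le\kappa,\qquad 8\kappa_0\le\gamma\eta^2,\tag{6}
$$

and (3) implies $mn\le10^{-4}\Lambda p$. In particular, $T\le m/16\le p/2$. Since $n^{3/2}\sqrt{\kappa_0}/\eta=O(nT^{5/2}\sqrt d)=O(d^3)$, the assumption $R\le R_0$ gives

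$$
\Delta\le\frac{\sigma_n-\sigma_1}{2n^{3/2}}.\tag{7}
$$

For a matrix $X$, let $X_K$ denote its rows indexed by $K$.

**Lemma 6.** *There is an orthogonal $k\times k$ matrix $[O\ O']$, where $O$ has $m$ columns, such that $\|O_K\|\le1/2$ whenever $|K|\le m$.*

*Proof.* This is the usual random-subspace argument. Let $X$ be a $k\times m$ standard Gaussian matrix. Apply (F1) with $t=\sqrt k/4$ to $X$ and to all its $m$-row submatrices. Except with probability

$$
\Big(1+\binom km\Big)e^{-k/32}\le2e^{7k/400-k/32}<1,
$$

we have $s_{\min}(X)\ge0.7\sqrt k$ and $\|X_K\|\le0.35\sqrt k$ for all $|K|\le m$. Take $O=X(X^\top X)^{-1/2}$ and complete it to an orthogonal matrix. ∎

Fix this matrix. Independently draw standard Gaussian matrices $C\in\mathbb R^{m\times p}$ and $C'\in\mathbb R^{(k-m)\times p}$, and a uniformly random orthonormal sequence $e_1,\dots,e_T$ in $\mathbb R^p$. Write $w=(x,y,z)\in\mathbb R^p\times\mathbb R^m\times\mathbb R^{k-m}$ and define

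$$
Aw=\eta\,O\big(y-Cx/\sqrt p\big)+O'\big(z-C'x/\sqrt p\big).
$$

Put $v_t=Ce_t/\sqrt p$ for $1\le t\le T$, and set $v_0=0$ and $e_{T+1}=0$. Let $b_t=(e_{t+1},v_t)$ for $0\le t\le T$. For $1\le t\le T+1$, define

$$
\Xi_t=\{\xi\in\mathbb R^{p+m}:\|\xi\|\le1,\ \langle\xi,b_s\rangle\le\theta\text{ for }1\le s<t\},
$$

$$
f_t(w)=\max_{\xi\in\Xi_t}\Big\{\langle\xi,(x,y)-rb_0\rangle-\tfrac12\|\xi\|^2\Big\},\qquad f=f_{T+1}.
$$

The maximizer is the projection of $(x,y)-rb_0$ onto $\Xi_t$, and it equals the gradient of $f_t$ in $(x,y)$. Hence $f_t$ is convex, $1$-Lipschitz and $1$-smooth. It depends only on $e_1,\dots,e_t$ and $v_1,\dots,v_{t-1}$. Since $\Xi_{T+1}\subseteq\Xi_t$, the following property holds.

**(P)** If the maximizer defining $f_t(w)$ lies in $\Xi_{T+1}$, then $f_t$ and $f$ have the same value and gradient at $w$.

For $i\in[k]$, the losses are

$$
\ell_{2i-1}(w)=L_0\tau^2f(w/\tau)+\tfrac G4(Aw)_i,\qquad \ell_{2i}(w)=L_0\tau^2f(w/\tau)-\tfrac G4(Aw)_i.\tag{8}
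$$

If $n$ is odd, set $\ell_n(w)=L_0\tau^2f(w/\tau)$.

Let $\mathcal G$ be the event that the stacked matrix $[C;C']$ has norm at most $3\sqrt p$ and that $s_{\min}([v_1\cdots v_T])\ge\frac12\sqrt{m/p}$. The vectors $Ce_t$ are independent standard Gaussians, so (F1) gives

$$
\mathbb P(\mathcal G^c)\le e^{-p/2}+e^{-m/32}.\tag{9}
$$

### B.2 Location of the Minimizer

Define the unit vector $u=\sqrt{2/T}\,\big(\sum_{t=T/2+1}^Te_t,\,0,\,0\big)$.

**Lemma 7.** *On $\mathcal G$, the losses (8) form an instance, $\|w^*\|\le R$, and $\langle u,w^*\rangle\ge R/15$.*

*Proof.* The losses are convex and $L_0$-smooth, and $L_0\le L$. We have $\|A\|\le\sqrt{10}$ and $L_0\tau=\Delta G\eta/2\le G/5$, so they are $G$-Lipschitz. Since $0\le f(0)\le r\le\kappa_0$, we also have $|\ell_i(0)|\le(L_0\tau)^2/\mu\le G^2/\mu$.

*The spectral penalty.* For a vector $l$ with zero sum,

$$
h_0(l)=\frac1n\sum_{i<j}(\sigma_j-\sigma_i)(l_{(j)}-l_{(i)})\ge\frac{\sigma_n-\sigma_1}{n}\|l\|_\infty\ge2\Delta\|l\|,
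$$

by (7). Comparing support functions shows that $\mathcal P(\sigma)-\mathbf 1/n$ contains every zero-sum vector of norm at most $2\Delta$.

Adding a constant to all losses adds that constant to $h_\nu$. Hence

$$
\frac{F(\tau w)}{L_0\tau^2}=f(w)+\operatorname{pen}(w)+\frac{\|w\|^2}{2\kappa_0},\tag{10}
$$

where $L_0\tau^2\operatorname{pen}(w)$ is $h_\nu$ applied to the linear parts of (8) at $\tau w$. In particular, $\operatorname{pen}(w)=0$ when $Aw=0$.

For $\|\zeta\|\le1$, choose the weights $\lambda_{2i-1}=1/n+\Delta(O\zeta)_i$ and $\lambda_{2i}=1/n-\Delta(O\zeta)_i$, with $\lambda_n=1/n$ if $n$ is odd. These lie in $\mathcal P(\sigma)$ and give

$$
\operatorname{pen}(w)\ge\langle\zeta,y-Cx/\sqrt p\rangle-\frac{4\kappa_0}{\gamma\eta^2}\|\zeta\|^2.
$$

Let $H(v)=\max_{\|\zeta\|\le1}\{\langle\zeta,v\rangle-\frac12\|\zeta\|^2\}$, so that $H(v)\ge\max\{0,\|v\|-\frac12\}$. By (6), $\operatorname{pen}(w)\ge H(y-Cx/\sqrt p)$.

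*A comparison point.* The point $\xi=0$ is strictly feasible in $\Xi_{T+1}$. Lagrange duality therefore gives, with $\alpha_0=r$,

$$
f(w)=\min_{\alpha_1,\dots,\alpha_T\ge0}\Big\{\theta\sum_{t=1}^T\alpha_t+H\Big((x,y)-\sum_{t=0}^T\alpha_tb_t\Big)\Big\}.\tag{11}
$$

Take $x^\circ=r\sum_te_t$ and $w^\circ=(x^\circ,Cx^\circ/\sqrt p,C'x^\circ/\sqrt p)$. Then $Aw^\circ=0$ and $\|w^\circ\|^2\le10r^2T=\kappa_0/2$. Choosing every $\alpha_t=r$ shows that $f(w^\circ)\le\theta rT=1/4$. So the minimum of (10) is at most $1/2$.

*The minimizer.* Let $w=(x,y,z)=w^*/\tau$. The three terms in (10) are nonnegative, so each is at most $1/2$. This gives $\|w^*\|\le\tau\sqrt{\kappa_0}=R$ and $\|y-Cx/\sqrt p\|\le1$. For the optimal $\alpha$ in (11), it also gives

$$
\Big\|x-\sum_{t=1}^T\alpha_{t-1}e_t\Big\|\le1,\qquad\Big\|y-\sum_{t=1}^T\alpha_tv_t\Big\|\le1.
$$

Since $\|C\|\le3\sqrt p$, we obtain $\|\sum_{t=1}^T(\alpha_{t-1}-\alpha_t)v_t\|\le5$. The singular value bound in $\mathcal G$ and Cauchy–Schwarz yield

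$$
\sum_{t=1}^T|\alpha_{t-1}-\alpha_t|\le10\sqrt{Tp/m}=r/2.
$$

Thus every $\alpha_t\ge r/2$. Using $r\sqrt T\ge40$,

$$
\langle u,w\rangle\ge\frac r2\sqrt{\frac T2}-1\ge0.3\,r\sqrt T\ge\frac{\sqrt{\kappa_0}}{15}.\qquad∎
$$

## C Lower Bound Analysis

The proof has three parts.

1. We simulate the algorithm in $T/2$ trials, disclosing one new direction in each.
2. We show that each trial is unlikely to end early.
3. We couple the simulation to the true run and compare the output with $w^*$.

### C.1 The Simulation

Fix an $M$-bit algorithm making at most $cnT$ queries, and fix its seed. Extend it indefinitely by dummy queries $(1,0)$ that leave its state unchanged. This preserves obliviousness.

A *configuration* is a memory state together with the step counter. Let $S_1$ be the initial configuration. For $t=1,\dots,T/2$, *trial $t$* runs the algorithm from $S_t$ for $m$ steps, using the losses (8) with $f_t$ in place of $f$.

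Let $\xi_{t,l}=(\xi^x_{t,l},\xi^y_{t,l})$ be the maximizer defining $f_t(w/\tau)$ at the $l$-th query point $w$ of the trial. Call this query a *hit* if

$$
\langle\xi^y_{t,l},v_t\rangle>\theta/2.
$$

We *keep* the steps strictly before the first hit, or all $m$ steps if there is none. Let $S_{t+1}$ be the configuration after the kept steps.

By induction, the whole of trial $t$ and the configuration $S_{t+1}$ are functions of $(C,C',e_1,\dots,e_t)$. Each $S_t$ takes at most $2^MmT$ values.

### C.2 A Single Trial

**Lemma 8.** *Each trial contains a hit with probability at most $1/10$.*

*Proof.* Condition throughout on $(e_s,Ce_s,C'e_s)_{s<t}$. The orthogonal complement of $e_1,\dots,e_{t-1}$ has dimension $p'\ge p/2$. In this proof, $C$ and $C'$ denote the restrictions of the two matrices to that complement. They are independent standard Gaussian matrices, and $e=e_t$ is an independent uniform unit vector in the complement.

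The configuration $S_t$ is a function of $(C,C')$. Put $Y=\eta OC+O'C'$. Within the trial, losses $2i-1$ and $2i$ are determined by $e$ and the row $Y_i$. The extra loss for odd $n$ is determined by $e$. Let $K$ be the set of rows used in all $m$ steps of the trial, whether kept or not, and define

$$
\Pi=(S_t,K,Y_K).
$$

Every $\xi_{t,l}$ is a function of $(\Pi,e)$.

*Conditional independence.* For a fixed set $K_0$, the event $K=K_0$ can be decided from $(S_t,Y_{K_0},e)$. Simulate the trial, reject if it requests a row outside $K_0$, and otherwise check that it used every row of $K_0$. Hence, given $(C,C',K)$, the vector $e$ is uniform on a subset of the sphere determined by $\Pi$. Since $\Pi$ is a function of $(C,C',K)$, it follows that $e$ and $C$ are conditionally independent given $\Pi$.

*Information about $e$.* We have

$$
\mathsf I(e;\Pi)\le\mathsf I(e;K\mid C,C')\le k\log2\le n.
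$$

For an oblivious algorithm, the counter in $S_t$ determines $K$, so $\mathsf I(e;\Pi)=0$.

*Information about $C$.* Fix $K_0$ with $|K_0|\le m$. Given $C$, the matrix $Y_{K_0}$ is Gaussian with mean $\eta O_{K_0}C$. Its columns are independent, with covariance

$$
\Sigma=\mathrm{Id}-O_{K_0}O_{K_0}^\top\succeq\tfrac34\,\mathrm{Id}
$$

by Lem. 6. Let $Q_{K_0}$ be the centered Gaussian law with the same covariance. Let $X_{K_0}$ be the density of the conditional law with respect to $Q_{K_0}$, evaluated at $Y_{K_0}$, with $X_\emptyset=1$. The second moment formula for a Gaussian likelihood ratio gives

$$
\mathbb E[X_{K_0}\mid C]=\exp\big(\eta^2\|\Sigma^{-1/2}O_{K_0}C\|_F^2\big)\le\exp\big(\eta^2\|C\|_F^2\big).
$$

Define a reference law $Q$ for $\Pi$ by choosing a configuration and a set $K_0$ uniformly, then drawing the rows from $Q_{K_0}$. There are at most $B=2^{M+k}mT$ choices of configuration and set. For every measurable $E$,

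$$
\mathbb P(S_t=s,\ K=K_0,\ Y_{K_0}\in E\mid C)\le\mathbb P(Y_{K_0}\in E\mid C).
$$

So the density of the law of $\Pi$ given $C$ with respect to $Q$, evaluated at $\Pi$, is at most $BX_K$. Bounding $X_K$ by $\sum_{K_0}X_{K_0}$ and applying Jensen's inequality given $C$,

$$
\begin{aligned}
\mathsf I(C;\Pi)&\le\mathbb E\,\mathrm{KL}(P_{\Pi\mid C}\|Q)\le\log B+\mathbb E\log\sum_{K_0}\mathbb E[X_{K_0}\mid C]\\
&\le\log B+k\log2+\eta^2mp\le M+2n+10^{-4}\Lambda p.
\end{aligned}
$$

*Conclusion.* By (6), and by (3) for a non-oblivious algorithm, $J\le3\cdot10^{-4}\Lambda p$. A hit means that $\langle\xi^y_{t,l},Ce\rangle>\sqrt\Lambda/2$. Prop. 3 in dimension $p'$, with $q=m$, bounds its probability by

$$
\frac{2(6\cdot10^{-4}\Lambda+1)}{\Lambda/16-\log m}\le\frac{14\cdot10^{-4}\Lambda}{\Lambda/32}<\frac1{10}.\qquad∎
$$

### C.3 Proof of Main Result

*Proof of Thm. 1.* By Lem. 8, the expected number of trials with a hit is at most $T/20$. By Markov's inequality, with probability at least $4/5$ there are at least $T/4$ trials without one. In that case at least $mT/4\ge cnT$ steps are kept.

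Let $\mathcal E$ be the event that

$$
\langle\xi^x_{t,l},e_s\rangle\le\theta/2\quad\text{and}\quad\langle\xi^y_{t,l},v_s\rangle\le\theta/2\qquad\text{for all }t\le T/2,\ l\le m,\ t<s\le T.
$$

Given $(C,C',e_1,\dots,e_t)$, the vector $\xi_{t,l}$ is fixed, and $e_s$ is uniform on the sphere of a subspace of dimension at least $p/2$. When $\|C\|\le3\sqrt p$, both quantities above are inner products of $e_s$ with fixed vectors of norm at most $3$. Applying (F2) with threshold $\theta/6$ and a union bound,

$$
\mathbb P(\mathcal G\setminus\mathcal E)\le mT^2e^{-\Lambda/144}.\tag{12}
$$

On $\mathcal E$, every kept query of trial $t$ satisfies

$$
\langle\xi_{t,l},b_s\rangle=\langle\xi^x_{t,l},e_{s+1}\rangle+\langle\xi^y_{t,l},v_s\rangle\le\theta\qquad(t\le s\le T),
$$

where the case $s=t$ uses that the query is not a hit. Thus $\xi_{t,l}\in\Xi_{T+1}$. By (P) and induction, the kept steps coincide with the run on the true losses.

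Let $\tilde w$ be the output map applied to the memory state in $S_{T/2+1}$. If $\mathcal E$ holds and at least $cnT$ steps are kept, then $\hat w=\tilde w$. Moreover, $\tilde w$ is a function of $(C,C',e_1,\dots,e_{T/2})$. Given these variables, $u$ is uniform on the sphere of a subspace of dimension at least $p/2$. By (F2),

$$
\mathbb P\big(\langle u,\tilde w\rangle>\|\tilde w\|/32\big)\le e^{-p/4096}.\tag{13}
$$

By (6), the bounds (9), (12) and (13) sum to less than $1/20$. So with probability at least $3/4$, the event $\mathcal G$ holds and $\langle u,\hat w\rangle\le\|\hat w\|/32$.

On this event, $\|\hat w-w^*\|>R/30$. Otherwise Lem. 7 would give $\langle u,\hat w\rangle\ge R/30$ and $\|\hat w\|\le31R/30$, a contradiction.

This holds for every seed. By Fubini's theorem, there is a fixed instance in $\mathcal G$ on which the algorithm fails with probability at least $3/4$. It therefore does not contract at radius $R$. ∎

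## D Convergence Analysis with a Stored Jacobian

We prove Thm. 4. Rescale the variable and the losses so that $G=\mu=1$. Then $w^*$ lies in the unit ball $\mathcal W$, because $h_\nu\circ\ell$ is $1$-Lipschitz.

Let $\phi=\frac1n\sum_i\phi_i$, and define

$$
D(w,w')=\phi(w)-\phi(w')-\langle\nabla\phi(w'),w-w'\rangle,\qquad V(w)=D(w^*,w)+\tfrac12\|w-w^*\|^2.
$$

The function $V$ is the Bregman divergence of the $\kappa_\sigma$-smooth function $\phi+\frac12\|\cdot\|^2$. Hence $\frac12\|w-w^*\|^2\le V(w)\le\frac{\kappa_\sigma}2\|w-w^*\|^2$.

**The outer step.** On $\mathcal W$, put

$$
\Phi(w)=\phi(w)+\psi(w)=h_\nu(\bar\ell(w))+D(w,\bar w)+\tfrac12\|w\|^2.
$$

We have $\ell\ge\bar\ell$ coordinatewise, and all coordinates of points in $\mathcal P(\sigma)$ lie in $[\sigma_1,\sigma_n]$. Therefore

$$
F(w)\le\Phi(w)\le F(w)+(1-1/\omega)D(w,\bar w).
$$

Let $w^+$ minimize $\Phi$. Since $-\nabla\phi(w^+)\in\partial\psi(w^+)$ and $\psi$ is $1$-strongly convex, $\Phi(w^*)\ge\Phi(w^+)+V(w^+)$. Also $\Phi(w^+)\ge F(w^+)\ge F(w^*)$. It follows that

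$$
V(w^+)\le(1-1/\omega)V(\bar w),\qquad\|\bar w-w^+\|^2\le8V(\bar w).
$$

For any $w'$, the three-point identity for Bregman divergences and Young's inequality give

$$
\begin{aligned}
V(w')&\le V(w^+)+\tfrac{\kappa_\sigma}2\|w'-w^+\|^2+\kappa_\sigma\|w'-w^+\|\,\|w^+-w^*\|\\
&\le\Big(1+\frac1{2\omega}\Big)V(w^+)+2\omega\kappa_\sigma^2\|w'-w^+\|^2\\
&\le\Big(1-\frac1{2\omega}\Big)V(\bar w)+2\omega\kappa_\sigma^2\|w'-w^+\|^2.
\end{aligned}\tag{14}
$$

**The inner loop.** We use a standard potential for SAGA (cf. Hofmann et al., 2015). For a state $(w,g_1,\dots,g_n)$, let

$$
U=\frac1n\sum_i\|g_i-\nabla\phi_i(w^+)\|^2,\qquad Z=\frac1n\sum_i\|\nabla\phi_i(w)-\nabla\phi_i(w^+)\|^2.
$$

The proximal map is $(1+\beta)^{-1}$-Lipschitz, and $w^+=\operatorname{prox}_{\beta\psi}(w^+-\beta\nabla\phi(w^+))$. The search direction has mean $\nabla\phi(w)$, and its mean squared distance from $\nabla\phi(w^+)$ is at most $2Z+2U$. Co-coercivity gives $\langle\nabla\phi(w)-\nabla\phi(w^+),w-w^+\rangle\ge Z/\kappa_\sigma$. After one step,

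$$
(1+\beta)^2\,\mathbb E\|w_{\rm new}-w^+\|^2\le\|w-w^+\|^2-\frac{2\beta}{\kappa_\sigma}Z+2\beta^2(Z+U),\qquad\mathbb EU_{\rm new}=\Big(1-\frac1n\Big)U+\frac Zn.
$$

Set $\Psi=(1+\beta)^2\|w-w^+\|^2+4n\beta^2U$. With $\beta=1/(3\kappa_\sigma)$, the terms in $Z$ cancel, and

$$
\mathbb E\Psi_{\rm new}\le\max\Big\{(1+\beta)^{-2},\,1-\frac1{2n}\Big\}\Psi\le\Big(1-\frac1{4(n+\kappa_\sigma)}\Big)\Psi.\tag{15}
$$

Initially $\Psi\le2n\|\bar w-w^+\|^2\le16nV(\bar w)$. Take $N=\lceil4(n+\kappa_\sigma)\log(256\,n\omega^2\kappa_\sigma^2)\rceil$. The last inner iterate $w'$ then satisfies

$$
\mathbb E\|w'-w^+\|^2\le\frac{V(\bar w)}{16\,\omega^2\kappa_\sigma^2}.\tag{16}
$$

**Rounding.** Round every stored number toward zero to a multiple of $\delta\le1$. The iterates stay in $\mathcal W$, and the $O(nd)$ stored numbers have magnitude at most $2n$. Write $P$ for a polynomial in $n,d,\omega,\kappa_\sigma$ that may change from one occurrence to the next.

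The rounded model is still affine, so the rounded $\psi$ is still $1$-strongly convex. It differs from $\psi$ by at most $P\delta$ on $\mathcal W$, because $h_\nu$ is $1$-Lipschitz for $\|\cdot\|_\infty$. By strong convexity, the minimizer of the subproblem moves by at most $P\sqrt\delta$.

Inequality (15) holds for the rounded subproblem from any state. The quantity $\sqrt\Psi$ is a weighted Euclidean distance from the state to a fixed point, so each rounding changes it by at most $P\delta$. By Minkowski's inequality, the root-mean-square bound in (16) increases by at most $P\sqrt\delta$. Thus (16) holds with twice its right side plus $P\delta$, and (14) becomes

$$
\mathbb E[V(w')\mid\bar w]\le\Big(1-\frac1{4\omega}\Big)V(\bar w)+P\delta.
$$

Since $V(0)\le\kappa_\sigma R^2/2$, after $j$ epochs

$$
\mathbb E\|\bar w-w^*\|^2\le\kappa_\sigma R^2e^{-j/(4\omega)}+P\delta.
$$

Take $j=\lceil4\omega\log(2\kappa_\sigma R^2/\varepsilon^2)\rceil$ and $\delta=\varepsilon^2/(2P)$, and output $\bar w$. The algorithm makes $j(n+N)$ queries and stores $O(nd\log(n/\delta))$ bits, as claimed. ∎
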